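# Next-Token Prediction Without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for next-token prediction avoid the $d^k$ cost of order-$k$ Markov chains on $d$ tokens by assuming a small hypothesis class. To control temporal dependence, Yüksel and Flammarion add an assumption on the data: a change in one token can be absorbed by changing $\eta$ tokens on average. We show that this assumption alone breaks the curse of dimensionality. One estimator predicts every such chain to within $\epsilon$ nats per token from $(kd)^{\mathcal O(\eta\ln d/\epsilon)}$ tokens, which is polynomial in $k$. We prove a lower bound with a matching exponent when $d$ is at least a power of $k$. Our predictor reads $2k$ tokens of context, whereas predictors that read only $k$ need exponentially many samples, even for $\eta=5$. The result extends to non-Markov sources and to any kind of rewriting with a short description, for which we determine the worst-case rate up to constants. The main tool is an isoperimetric inequality for Bayesian learning curves.

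## 1 INTRODUCTION

A language model learns to predict each token from those before it. A common mathematical model of its data is a Markov chain of order $k$ on a dictionary $\mathcal D$ of size $d$:

$$x_t\sim p^\star(\cdot\mid x_{t-k},\dots,x_{t-1}).\tag{1}$$

Learning an unrestricted $p^\star$ takes exponentially many tokens in $k$. The standard remedy is to assume that $p^\star$ belongs to a known class of small metric entropy. The resulting theory says how quickly the class is learned. It does not say why the data should be close to any small class.

Yüksel and Flammarion (2025a) prove bounds of this kind. To avoid mixing times, they introduce a coupling condition, their Assumption 4.5: if two contexts differ only in the last token, their continuations can be coupled to differ in at most $\eta$ places on average. They interpret the coupling as a rephrasing. It serves as a concentration tool, and the hypothesis class still accounts for the dimension of the problem.

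We ask whether this condition is enough by itself. There is reason to doubt it. The couplings may be arbitrarily complicated and unrelated to one another. The next-token rule may be sensitive to all $k$ positions and may contain a random lookup table of exponential size. Nevertheless, the answer is yes.

We make three contributions:

(i) With no hypothesis class and no bound on the logits, $N$ trajectories of length $T$ give out-of-sample error $\mathcal O(\eta\ln d\,\ln(kd)/\ln(NT))$. A lower bound matches this for large dictionaries.

(ii) The predictor must read beyond the order of the chain. Context length $2k$ gives polynomial sample complexity, and context length $k$ requires exponential sample complexity.

(iii) For arbitrary sources in which a change of token is repaired by a patch of $K$ nats on average, the worst-case error from $N$ sequences is $\Theta(K\ln d/\ln N)$. We also obtain a guarantee for generation.

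## 2 RELATED WORKS

**Generalization in next-token prediction.** Yüksel and Flammarion (2025a) analyze empirical risk minimization over classes of bounded logits. They later treat unbounded order under a condition they call rephrasability (2025b), a term we borrow. Other recent results concern parametric families (Shekhtman et al., 2025), comparison with a prescribed class (Rohatgi et al., 2025; Xu et al., 2026), or models that retain little information about the training set (Lotfi et al., 2024; Kavian et al., 2026). These give small excess error once an accurate model of low complexity exists. We derive its existence from the coupling condition.

**Nonparametric sequence prediction.** The minimax risk for unrestricted chains is exponential in the order (Han et al., 2021). Sharan et al. (2018) show that windows of length $\mathcal I/\epsilon$ suffice when the past and future share $\mathcal I$ nats. Our chains can have $\mathcal I=\Omega(k)$. Other tractable structures include low logit rank with query access (Golowich et al., 2025) and low-dimensional predictive states (Wieck-Sosa and Shalizi, 2026). Estimation of block laws in Hamming transportation distance goes back to Ornstein and Weiss (1990) and Marton and Shields (1994), whose empirical estimators use samples exponential in the block length.

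**Sensitivity and isoperimetry.** Boolean functions of low sensitivity have short exact or approximate descriptions (Linial et al., 1993; Friedgut, 1998; Gopalan et al., 2016). Our theorem is an analogue for distributions. Those results would apply if the source were a Lipschitz function of independent noise, but pairwise couplings do not supply such a function. Our argument is modeled on the entropy proof of the edge-isoperimetric inequality (Boucheron et al., 2013). It also builds on the continuity of entropy in transportation distance (see Polyanskiy and Wu, 2016). The passage from mutual information to prediction error is classical (Haussler et al., 1994; Yang and Barron, 1999).

## 3 PRELIMINARIES

Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. Constants in $\mathcal O$ and $\Omega$ are absolute, and $d\ge2$. For a cost $c$, let $W_c(P,Q)$ be the minimum of $\mathbb E\,c(Y,Y')$ over couplings of $P$ and $Q$. We write $W$ when $c$ is the Hamming distance $\mathrm{Ham}$.

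### 3.1 Data generation process

We observe $N$ independent stationary trajectories of (1), each with $T\ge2k$ tokens. A *predictor with context length $\ell$* maps $\mathcal D^\ell$ to laws on $\mathcal D$. Its out-of-sample error is

$$\mathcal L(\hat p):=\mathbb E\,\mathrm{KL}\big(p^\star(\cdot\mid x_{-k:-1})\,\|\,\hat p(\cdot\mid x_{-\ell:-1})\big),$$

where $x$ is a fresh stationary sequence. For $\ell=k$ this is the error studied by Yüksel and Flammarion (2025a).

We also consider data with no Markov structure. A *source* $\mu$ of length $T$ specifies a next-token law $\mu(\cdot\mid w)$ for every word $w$ shorter than $T$. Let $\mu_w$ be the law of the full sequence that begins with $w$ and continues by these rules. We identify $\mu$ with $\mu_\emptyset$.

### 3.2 Rephrasability

**Definition 3.1.** *A source is $\eta$-rephrasable if $W(\mu_{wa},\mu_{wb})\le\eta$ for all words $w$ and tokens $a,b$. A chain is $\eta$-rephrasable if this holds for every initial context and every length.*

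For chains, this is Assumption 4.5 of Yüksel and Flammarion (2025a) with $\eta(T)\le\eta$. The edited token is counted, so $\eta\ge1$. Such a chain has a unique stationary law (Lemma A.2).

### 3.3 Patch codes

Our main argument only needs the rephrasing to have a short description.

**Definition 3.2.** *A patch code on a finite set $\mathcal Y$ is a symmetric function $c:\mathcal Y^2\to[0,\infty]$ with $\sum_{y'}e^{-c(y,y')}\le1$ for every $y$. Given patch codes $c_1,\dots,c_T$ on $\mathcal D^T$, a source $\mu$ is $K$-patchable if*

$$\frac1T\sum_{t=1}^T\mathbb E_{X\sim\mu}\max_{a\ne b}W_{c_t}(\mu_{X_{<t}a},\mu_{X_{<t}b})\le K.$$

The codes are known to the learner, but the couplings are not. For $0<\rho\le1$, the function

$$c(y,y')=\mathrm{Ham}(y,y')\ln(d/\rho)+n\rho\tag{2}$$

is a patch code on $\mathcal D^n$, because $e^{-n\rho}(1+\rho)^n\le1$. Taking $\rho=1/T$ shows that $\eta$-rephrasable sources are $\eta\ln(eTd)$-patchable.

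### 3.4 Examples

**Long memory and high sensitivity.** Let $x_t$ copy $x_{t-k}$ with probability $1/2$ and be uniform otherwise. This chain is $2$-rephrasable, and contexts shorter than $k$ are useless for it. Next, let $x_t=(z_t,y_t)$, with fair bits $z_t$ and $y_t=z_{t-1}\oplus\dots\oplus z_{t-k}$. Every context position affects the prediction. Yet the chain is $3$-rephrasable: a flip of $z_0$ is absorbed by flipping $z_1$, $y_1$ and $y_{k+1}$.

**Spin systems and point processes.** Coupling independence (Chen and Zhang, 2023) imposes the inequality of Definition 3.1 under all feasible conditionings, so it implies rephrasability. After an impossible token, one continues as though a fixed possible token had occurred. Strongly Rayleigh laws are $2$-rephrasable by the stochastic covering property (Pemantle and Peres, 2014).

**Insertions, deletions and topics.** If $\mathrm{ed}$ is the edit distance, then $\mathrm{ed}(y,y')\ln(12Td)+\ln2$ is a patch code. Definition 3.2 also averages over positions and prefixes. Thus a first token that selects the topic of the whole text adds at most one to the average number of edits.

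## 4 SAMPLE COMPLEXITY WITHOUT A HYPOTHESIS CLASS

Estimators may depend on the numerical parameters in each statement. Lower bounds allow randomized estimators.

**Upper bound.** Our main result assumes nothing about the chain beyond Definition 3.1.

**Theorem 4.1.** *There is a deterministic estimator $\hat p$ with context length $2k$ such that, for every $\eta$-rephrasable chain of order $k$,*

$$\mathbb E\,\mathcal L(\hat p)=\mathcal O\left(\frac{\eta\,\ln d\,\ln(kd)}{\ln(NT)}\right).$$

Only the total number of tokens matters, so a single trajectory suffices. For a fixed dictionary, error $\epsilon$ takes $k^{\mathcal O(\eta/\epsilon)}$ tokens. A small hypothesis class now appears as a consequence.

**Corollary 4.2.** *For $0<\epsilon\le\ln d$, there is a class $\mathcal P$ of predictors with context length $2k$ and*

$$\ln|\mathcal P|\le(kd)^{\mathcal O(\eta\ln d/\epsilon)}$$

*such that every $\eta$-rephrasable chain of order $k$ satisfies $\min_{p\in\mathcal P}\mathcal L(p)\le\epsilon$.*

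*Proof.* Apply Theorem 4.1 with $N=1$ and $T=(kd)^{\mathcal O(\eta\ln d/\epsilon)}$. Let $\mathcal P$ be the set of at most $d^T$ possible outputs. □

**Lower bound.** The logarithmic decay cannot be improved.

**Theorem 4.3.** *Let $d\ge8$ and $m_0:=\log_d(NT)$, and suppose $5\le\eta\le m_0\le k/12$. For every estimator with context length $2k$, some $\eta$-rephrasable chain of order $k$ has*

$$\mathbb E\,\mathcal L(\hat p)=\Omega\left(\frac{\eta\,\ln d\,\ln(dm_0/\eta)}{\ln(NT)}\right).$$

Fix $\alpha>0$. In this range, the two bounds agree up to a factor depending only on $\alpha$ whenever $d\ge k^\alpha$ or $m_0\ge\eta k^\alpha$. In the first case, the minimax error has order $\eta\ln^2d/\ln(NT)$.

**The role of context length.** The true chain reads only $k$ tokens, but a learner cannot afford to do the same.

**Theorem 4.4.** *Let $d=32$ and $NT\le2^{\lfloor k/2\rfloor-1}$. For every estimator with context length $k$, some $5$-rephrasable chain of order $k$ has $\mathbb E\,\mathcal L(\hat p)\ge(\ln2)/(4e)$.*

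In particular, empirical risk minimization over any class of order-$k$ models needs exponentially many tokens for this problem.

**Beyond Markov chains.** We now observe $N$ independent sequences from a source of length $T$. The quantity $\mathrm{KL}(\mu\|\hat\mu)/T$ is the average next-token error of $\hat\mu$ when it reads the whole prefix.

**Theorem 4.5.** *Fix patch codes, $K\ge\ln d$ and $N\ge\max\{2,\ln^4T\}$. There is an estimator such that every $K$-patchable source satisfies*

$$\frac1T\,\mathbb E\,\mathrm{KL}(\mu\|\hat\mu)=\mathcal O\left(\frac{K\ln d}{\ln N}\right).$$

*Conversely, if $2\ln d\le K\le\ln N$ and $T\ge2\lceil\log_d(2N)\rceil$, there are patch codes for which every estimator has error $\Omega(K\ln d/\ln N)$ on some $K$-patchable source.*

The rate does not involve $T$, and neither stationarity nor mixing is assumed.

**Generation.** A small prediction error on real prefixes does not ensure that a model generates well from its own prefixes. Rephrasability gives a guarantee for that task too.

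**Theorem 4.6.** *For $N\ge2$, there is a randomized estimator such that every $\eta$-rephrasable source of length $T$ satisfies*

$$\frac1T\,\mathbb E\,W(\mu,\hat\mu)=\mathcal O\left(\sqrt{\frac{\eta^3\ln d\,\ln(Td)}{\ln N}}\right).$$

For fixed $\eta,d,\epsilon$, polynomially many sequences therefore yield a generator whose output can be coupled with the data to agree on all but an $\epsilon$ fraction of tokens on average.

## 5 DISCUSSION

**Comparison with related work.** Applied to general order-$k$ tables, Theorem 4.6 of Yüksel and Flammarion (2025a) involves a metric entropy of order $d^{k+1}$. Our Theorem 4.4 shows that no better choice of order-$k$ class removes the exponential dependence. We know of no earlier subexponential bound under the coupling assumption alone. When a correct small class is available, parametric rates are much faster in $NT$. Theorem 4.3 quantifies the cost of not having one.

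**Horizon and context.** The proof of Theorem 4.1 uses rephrasability only for lengths $\mathcal O(k^2\eta\ln(NT))$. It also gives a predictor with context length $k+\ell$, for $1\le\ell\le k$, at the cost of a factor $k/\ell$ in the error.

**Limitations.** Our estimators come from minimax theorems, and we make no claim of computational efficiency. For a fixed small dictionary, Theorems 4.1 and 4.3 leave a gap between the factors $\ln k$ and $\ln(dm_0/\eta)$. We do not know whether the degree of the polynomial in $k$ must grow with $\eta/\epsilon$ in that regime.

## 6 SKETCH OF PROOFS

Put an arbitrary prior on the unknown source $\theta$. Let $G(s)$ be the information about $\theta$ in a $\mathrm{Poisson}(s)$ number of sequences. Controlling $G(s)/s$ for all priors controls the minimax error. Up to a discretization term, we prove

$$\int_{s_0}^{s_1}\frac{G(s)}{s}\,\frac{ds}{s}\le TK\ln(ed).\tag{3}$$

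The right side is a single budget shared by all scales of the sample size. This gives the rate $1/\ln N$.

For intuition, suppose that $\theta$ is a random table and that each sequence reveals some entries. An entry revealed with small probability $\pi$ contributes about $\pi\ln(1/\pi)$ to the integral over $[1,\infty)$. The edge-isoperimetric inequality charges the same amount to the boundary of a subset of the cube of measure $\pi$. Inequality (3) extends this accounting to arbitrary priors.

**One token.** We compare samples drawn from a prefix $w$ with samples drawn from its extensions $wa$. If $Y_a,Y_b$ are coupled completions and $\Pi$ is training data, then

$$H(Y_b\mid\Pi)-H(Y_a\mid\Pi)=H(Y_b\mid Y_a,\Pi)-H(Y_a\mid Y_b,\Pi).\tag{4}$$

Both terms on the right are at most the expected patch length, and both decrease as data are added. The left side therefore has *bounded variation* along the entire learning curve. As a result, fixing one more token reduces the integral in (3) by at most $\ln(ed)$ patch lengths. Once all tokens are fixed, the samples carry no information.

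**Markov chains.** We apply this argument to a window of $2k$ tokens placed at random in a long run. Each changed token rarely falls in the window, so the total cost is proportional to $k\eta$, up to a logarithm.

**Lower bounds.** We hide a random lookup table in the sequence, arranged so that each token affects few of its outputs. For Theorem 4.4, one output influences about $k/2$ consecutive predictions. A sliding parity hides its value from every window of length $k$.

## 7 CONCLUSION

The coupling condition of Yüksel and Flammarion limits statistical complexity as well as temporal dependence. If one-token changes can be repaired cheaply, polynomially many samples suffice for any fixed per-token accuracy, provided the predictor reads beyond the Markov order. Whether an efficient algorithm can achieve this remains open.

## ORGANIZATION OF THE APPENDIX

- Appendix A collects standard tools.
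- Appendix B proves the inequality for learning curves and derives an estimator from it.
- Appendix C proves the upper bounds.
- Appendix D proves the lower bounds.

## A PRELIMINARY TOOLS

### A.1 Entropy and redundancy

We use the following standard facts (Cover and Thomas, 2006).

**(F1)** For a patch code $c$, Gibbs' inequality bounds both $H(Y'\mid Y)$ and $H(Y\mid Y')$ by $\mathbb E\,c(Y,Y')$.

**(F2)** If two laws on $\mathcal Y$ are within $\delta\le1/2$ in total variation, their entropies differ by at most $\delta\ln|\mathcal Y|+h_2(\delta)$, where $h_2$ is the binary entropy. This follows from Fano's inequality.

**(F3)** For a finite family $(P_\theta)$ of laws on a finite set, $\min_Q\max_\theta\mathrm{KL}(P_\theta\|Q)$ equals the maximum over priors of $I(\theta;Z)$, where $Z\sim P_\theta$. This is the redundancy–capacity theorem.

**(F4)** If $Z$ has law $P_{\theta,\mathcal G}$ given $(\theta,\mathcal G)$, then every $\hat P$ computed from $\mathcal G$ and independent randomness satisfies $\mathbb E\,\mathrm{KL}(P_{\theta,\mathcal G}\|\hat P)\ge I(\theta;Z\mid\mathcal G)$.

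### A.2 Transportation and mixing

The first lemma is a version of the transportation inequality of Marton (1996).

**Lemma A.1.** *If $\mu$ is $\eta$-rephrasable and $\nu$ is any source of the same length $T$, then*

$$W(\nu,\mu)\le\eta\sum_{t=1}^T\mathbb E_{X\sim\nu}\|\nu(\cdot\mid X_{<t})-\mu(\cdot\mid X_{<t})\|_{\rm TV}\le\eta\sqrt{T\,\mathrm{KL}(\nu\|\mu)/2}.$$

*Proof.* Let $\lambda_t$ draw $t$ tokens from $\nu$ and the rest from $\mu$. Couple $\lambda_{t-1}$ and $\lambda_t$ by sharing the first $t-1$ tokens and maximally coupling token $t$. If these tokens agree, share the continuation. Otherwise use Definition 3.1. Summing over $t$ gives the first bound. Pinsker's inequality, Cauchy–Schwarz and the chain rule give the second. □

**Lemma A.2.** *An $\eta$-rephrasable chain of order $k$ has a unique stationary law. Let $\tau:=k\lceil2k\eta\rceil$. From any start, the context after $j\tau$ or more steps is within $2^{-j}$ of stationarity in total variation.*

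*Proof.* The sources started from two different contexts use the same rules after $k$ tokens. By Lemma A.1, their first $\tau$ tokens can be coupled with at most $k\eta$ expected differences.

The contexts at times $k,2k,\dots,\tau$ occupy disjoint positions. Their total variation distances therefore sum to at most $k\eta$. These distances are nonincreasing, so the last is at most $1/2$. Hence the $\tau$-step kernel contracts total variation by a factor $1/2$. □

## B AN ISOPERIMETRIC INEQUALITY FOR LEARNING CURVES

### B.1 One token

Let $\theta$ be a random variable with finitely many values, and let $\nu_a^\theta$, $a\in\mathcal D$, be laws on a finite set $\mathcal Y$. For $v\in[0,\infty)^{\mathcal D}$, let $\Pi(v)$ consist of $d$ lists. List $a$ contains $\mathrm{Poisson}(v_a)$ samples from $\nu_a^\theta$. The lengths are independent of each other and of $\theta$, and the samples are independent given $\theta$.

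Set $F(v):=I(\theta;\Pi(v))$, and let $e_a$ denote a coordinate vector.

**Lemma B.1.** *Let $c$ be a patch code and $\kappa:=\max_{a\ne b}\mathbb E\,W_c(\nu_a^\theta,\nu_b^\theta)<\infty$. For every strictly positive probability vector $p$ and all $0<s_0<s_1$,*

$$\int_{s_0}^{s_1}\Big[F(sp)-\sum_ap_aF(se_a)\Big]\frac{ds}{s^2}\le\kappa\,(1+H(p)).$$

*Proof.* Let $f(n)$ be the information about $\theta$ in lists of fixed lengths $n=(n_a)$. Then $f$ is bounded and $F$ is its Poisson average. Hence $F$ is smooth, and

$$\partial_aF(v)=\mathbb E[f(n+e_a)-f(n)]=H(Y_a\mid\Pi(v))-H(Y_a\mid\theta),$$

where $Y_a$ is a fresh sample from $\nu^\theta_a$.

For $a\ne b$, draw $(Y_a,Y_b)$ given $\theta$ from an optimal coupling, conditionally independently of the lists. Define

$$u_{ab}(v):=H(Y_b\mid Y_a,\Pi(v)),\qquad \bar u_{ab}(v):=H(Y_a\mid Y_b,\Pi(v)).$$

By (F1), both take values in $[0,\kappa]$. Both are nonincreasing in each coordinate of $v$, since lists of smaller intensity are obtained by thinning. By (4),

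$$\Delta_{ab}(v):=\partial_bF(v)-\partial_aF(v)=u_{ab}(v)-\bar u_{ab}(v)+C_{ab},$$

where $C_{ab}$ does not depend on $v$. Also $\Delta_{aa}=0$.

Let $v_{a,\lambda}:=\lambda p+(1-\lambda)e_a$. Integrating along this segment gives

$$F(sp)-F(se_a)=s\int_0^1\sum_bp_b\,\Delta_{ab}(sv_{a,\lambda})\,d\lambda.$$

By antisymmetry, $\sum_{a,b}p_ap_b\Delta_{ab}(sp)=0$. Therefore

$$\frac1s\Big[F(sp)-\sum_ap_aF(se_a)\Big]=\sum_{a\ne b}p_ap_b\int_0^1\big[\Delta_{ab}(sv_{a,\lambda})-\Delta_{ab}(sp)\big]\,d\lambda.\tag{5}$$

Coordinatewise, $\lambda p\le v_{a,\lambda}\le p/p_a$. By monotonicity, the integrand in (5) is at most

$$\big[u_{ab}(\lambda sp)-u_{ab}(sp)\big]+\big[\bar u_{ab}(sp)-\bar u_{ab}(sp/p_a)\big].\tag{6}$$

For measurable $g:(0,\infty)\to[0,\kappa]$ and $A\ge1$,

$$\int_{s_0}^{s_1}[g(s)-g(As)]\frac{ds}s=\int_{s_0}^{As_0}g(s)\frac{ds}s-\int_{s_1}^{As_1}g(s)\frac{ds}s\le\kappa\ln A.$$

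Thus the integral of (6) against $ds/s$ is at most $\kappa\ln(1/\lambda)+\kappa\ln(1/p_a)$. Substitute into (5) and use $\int_0^1\ln(1/\lambda)\,d\lambda=1$. □

### B.2 Summing over tokens

We now allow sources to be observed through a channel. Fix a length $R$, a finite set $\mathcal Y$ with $|\mathcal Y|\le d^R$, a Markov kernel $\Gamma$ from $\mathcal D^R$ to $\mathcal Y$, and patch codes $c_1,\dots,c_R$ on $\mathcal Y$. For a source $\mu$ of length $R$, define

$$\Lambda(\mu):=\sum_{t=1}^R\mathbb E_{X\sim\mu}\max_{a\ne b}W_{c_t}(\mu_{X_{<t}a}\Gamma,\ \mu_{X_{<t}b}\Gamma).$$

**Proposition B.2.** *Let $(\mu^\theta)$ be a finite family of sources with $\Lambda(\mu^\theta)\le\Lambda$. Suppose all their next-token laws lie in a finite set $\mathcal Q$ of strictly positive vectors. Given $\theta$, let $Y_1,Y_2,\dots$ be independent with law $\mu^\theta\Gamma$. For every prior and every integer $M\ge2$,*

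$$\frac{I(\theta;Y_{1:M})}{M}\le\frac4{\ln M}\left(\Lambda\ln(ed)+\frac{R\ln|\mathcal Q|}{\sqrt M}\right).$$

*Proof.* Draw an auxiliary sequence $X\sim\mu^\theta$. Put $P_t:=\mu^\theta(\cdot\mid X_{<t})$ and $\mathcal G_t:=(P_1,X_1,\dots,P_t,X_t)$. Given $(\theta,X)$, let $\Pi_t(s)$ be a list of $\mathrm{Poisson}(s)$ independent samples from $\mu^\theta_{X_{\le t}}\Gamma$. Define

$$G_t(s):=I(\theta;\Pi_t(s)\mid\mathcal G_t).$$

Then $G_R=0$, because $\Gamma$ does not depend on $\theta$. Revealing $P_t$ gives

$$G_{t-1}(s)\le\ln|\mathcal Q|+I(\theta;\Pi_{t-1}(s)\mid\mathcal G_{t-1},P_t).\tag{7}$$

Condition on a value of $\mathcal G_{t-1}$, with prefix $w$, and on $P_t=p$. Define $F$ as in Section B.1, using the conditional law of $\theta$ and $\nu_a^\theta:=\mu^\theta_{wa}\Gamma$. Under this conditioning:

- Merging and shuffling the lists of $\Pi(sp)$ produces $\Pi_{t-1}(s)$. So the information term in (7) is at most $F(sp)$.
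- The token $X_t$ has law $p$ and is independent of $\theta$. So the contribution to $G_t(s)$ is $\sum_ap_aF(se_a)$.

Apply Lemma B.1 with $H(p)\le\ln d$, and average over the conditioning:

$$\int_{\sqrt M}^M[G_{t-1}(s)-G_t(s)]\frac{ds}{s^2}\le\frac{\ln|\mathcal Q|}{\sqrt M}+\ln(ed)\,\mathbb E\max_{a\ne b}W_{c_t}(\mu^\theta_{X_{<t}a}\Gamma,\mu^\theta_{X_{<t}b}\Gamma).$$

Summing over $t$ yields

$$\int_{\sqrt M}^MG_0(s)\frac{ds}{s^2}\le\Lambda\ln(ed)+\frac{R\ln|\mathcal Q|}{\sqrt M}.\tag{8}$$

Let $i(m):=I(\theta;Y_{1:m})$. Its increments $H(Y_m\mid Y_{<m})-H(Y_1\mid\theta)$ are nonnegative and nonincreasing. Hence $i(m)\ge i(M)\min\{m,M\}/M$.

Write a $\mathrm{Poisson}(s)$ variable as a sum of $M$ independent $\mathrm{Poisson}(s/M)$ variables, and count the nonzero summands. For $s\le M$ this gives

$$\mathbb E\min\{\mathrm{Poisson}(s),M\}\ge M(1-e^{-s/M})\ge s/2.$$

Thus $G_0(s)\ge s\,i(M)/(2M)$, and the left side of (8) is at least $i(M)\ln M/(4M)$. □

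### B.3 From information to risk

Fix $M\ge2$, and put $S:=(MRd)^6$ and $\gamma:=Rd/S$. Let $\mathcal Q$ be the set of probability vectors whose entries are positive multiples of $1/S$. Then

$$\ln|\mathcal Q|\le6d\ln(MRd),\qquad(M+1)\gamma\le1/(MRd).$$

**Lemma B.3.** *Every source $\mu$ of length $R$ has a rounding $\tilde\mu$ with next-token laws in $\mathcal Q$ and $\|\mu_w-\tilde\mu_w\|_{\rm TV}\le\gamma$ for all $w$. If the codes are bounded by $(Rd)^3$, then $\Lambda(\tilde\mu)\le\Lambda(\mu)+1$. If $\mu$ is $\eta$-rephrasable, then $\tilde\mu$ is $2\eta$-rephrasable.*

*Proof.* Replace each probability $p_a$ by $(1+\lfloor(S-d)p_a\rfloor)/S$, and give the remaining mass to one token. The new probabilities are at least $(1-d/S)p_a$. Each step therefore changes by at most $d/S$ in total variation.

Changing one marginal by $\gamma$ changes $W_c$ by at most $\gamma\max c$. Accounting for both marginals and the law of the prefix, $\Lambda$ increases by at most $3R\gamma(Rd)^3\le1$. Similarly, the rephrasing cost increases by at most $2R\gamma\le1\le\eta$. □

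The next proposition allows approximately independent data.

**Proposition B.4.** *Suppose the codes are bounded by $(Rd)^3$, and fix $\Lambda\ge0$. There is a deterministic estimator $\hat\nu$, mapping $\mathcal Y^M$ to strictly positive laws on $\mathcal Y$, with the following property. Let the data have law $P$, let $\nu$ be a law on $\mathcal Y$, and suppose*

$$\|P\otimes\nu-(\mu\Gamma)^{\otimes(M+1)}\|_{\rm TV}\le1/(MRd)\tag{9}$$

*for some source with $\Lambda(\mu)\le\Lambda$. Then*

$$\mathbb E\,\mathrm{KL}(\nu\|\hat\nu)=\mathcal O\left(\min\left\{\frac{(\Lambda+1)\ln d+Rd\ln(MRd)/\sqrt M}{\ln M},\ \frac{|\mathcal Y|\ln M}M\right\}\right).$$

*Proof.* Consider the finite family of all $\mathcal Q$-valued sources with cost at most $\Lambda+1$. For every prior on it, $I(\theta;Y_{1:M})/M$ satisfies the first bound by Proposition B.2. It satisfies the second because the empirical counts are sufficient and take at most $(M+1)^{|\mathcal Y|}$ values.

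Take the optimal $Q$ in (F3) for the laws $(\mu^\theta\Gamma)^{\otimes M}$. Following Yang and Barron (1999), set

$$\bar\nu:=\frac1M\sum_{j=0}^{M-1}Q(Y_{j+1}=\cdot\mid Y_{1:j}),\qquad\hat\nu:=\Big(1-\frac1M\Big)\bar\nu+\frac1M\,\mathrm{Unif}(\mathcal Y),$$

with arbitrary conditionals on null events. By convexity and the chain rule, $\bar\nu$ has the claimed risk for independent samples from any member of the family. Passing to $\hat\nu$ adds at most $2/M$.

In general, (9) and Lemma B.3 put $P\otimes\nu$ within $\delta:=2/(MRd)\le1/M$ of $(\tilde\mu\Gamma)^{\otimes(M+1)}$, where $\tilde\mu$ belongs to the family. The risk equals $\mathbb E[-\ln\hat\nu(Y)]-H(\nu)$ for a fresh $Y\sim\nu$, and $0\le-\ln\hat\nu\le\ln(M|\mathcal Y|)$. By (F2), the two risks differ by at most

$$\delta\ln(M|\mathcal Y|)+\delta\ln|\mathcal Y|+h_2(\delta)=\mathcal O(\ln M/M).$$

Both terms of the minimum absorb this error. □

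## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Theorem 4.1

Let $C_0$ be a large absolute constant. If $NT\le(kd)^{C_0\eta}$, use the uniform predictor, whose error is at most $\ln d$. Otherwise, with $\tau$ from Lemma A.2, set

$$M:=\lfloor(NT)^{1/4}\rfloor,\qquad L:=\tau\lceil5\log_2M\rceil,\qquad R:=2L+2k\le4L.$$

We have $\tau d\le3k^2\eta d\le3(kd)^{3\eta}$. Choosing $C_0$ large therefore ensures $Rd\le M^{1/4}$.

**The data.** Let $\nu$ be the stationary law of $2k$ consecutive tokens. If $N\ge M$, take one such window from each of $M$ trajectories. Otherwise $T\ge M^3$, and we take $M$ windows from one trajectory, separated by gaps of $L$ tokens. By Lemma A.2, their joint law $P$ is within $M\cdot M^{-5}$ of $\nu^{\otimes M}$.

**The channel.** Let $\mu$ be the source of length $R$ obtained by starting the chain from a fixed context. Let $\Gamma$ choose $U$ uniformly from $\{L+1,\dots,2L\}$ and output $X_{U+1:U+2k}$. By Lemma A.2, $\|\mu\Gamma-\nu\|_{\rm TV}\le M^{-5}$. The left side of (9) is thus at most $(2M+1)M^{-5}\le1/(MRd)$.

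**The cost.** Couple $\mu_{wa}$ and $\mu_{wb}$ with at most $\eta$ expected differences, and use the same independent $U$ for both. Each position falls in the window with probability at most $2k/L$. The windows therefore have at most $2k\eta/L$ expected differences.

Use the code (2) with $n=2k$ and $\rho=\eta/L$, which is bounded by $(Rd)^3$. Then

$$\Lambda(\mu)\le R\,\frac{2k\eta}{L}\ln\frac{eLd}{\eta}=\mathcal O\big(k\eta\ln(kd\ln M)\big).$$

If $M\le d^{4k}$, this is $\mathcal O(k\eta\ln(kd))$, and we use the first bound of Proposition B.4. If $M>d^{4k}$, then $|\mathcal Y|\le\sqrt M$, and we use the second. In both cases,

$$\mathbb E\,\mathrm{KL}(\nu\|\hat\nu)=\mathcal O\left(\frac{k\eta\ln d\,\ln(kd)}{\ln(NT)}\right).$$

**The predictor.** For $k\le j<2k$, let $\hat p_j$ be the $\hat\nu$-conditional law of coordinate $j+1$, given that coordinates $1,\dots,j$ equal the last $j$ tokens read. Stationarity, the Markov property and the chain rule give

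$$\sum_{j=k}^{2k-1}\mathcal L(\hat p_j)\le\mathrm{KL}(\nu\|\hat\nu).$$

By convexity, $\hat p:=\frac1k\sum_{j=k}^{2k-1}\hat p_j$ proves the theorem. □

### C.2 Proof of the upper bound in Theorem 4.5

If $N\le d^8$, the uniform law suffices because $K\ge\ln d$. Otherwise, $N\ge\ln^4T$ gives $d\ln(NTd)/\sqrt N=\mathcal O(1)$.

Replace $c_t$ by $\min\{c_t,T\ln d\}+\ln2$. This is a patch code bounded by $(Td)^3$. Apply Proposition B.4 with the identity channel, $R=T$, $M=N$ and $\Lambda=T(K+\ln2)$, and divide by $T$. □

### C.3 Proof of Theorem 4.6

We may assume $N>(Td)^4$, since $W\le T$. Take $R=T$ and $M=N$ in Section B.3. Put any prior on the finite family of $2\eta$-rephrasable $\mathcal Q$-valued sources, and write $D:=Y_{1:N-1}$. Proposition B.2, with the code (2) and $\rho=1/T$, gives

$$I(\theta;Y_N\mid D)\le\frac{I(\theta;Y_{1:N})}N\le T\epsilon,\qquad\epsilon=\mathcal O\left(\frac{\eta\ln d\,\ln(Td)}{\ln N}\right).$$

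Draw $\theta'$ from the posterior given $Y_{1:N}$, conditionally independently of $\theta$. Let $\lambda$ be the law of $Y_N$ given $(\theta,\theta',D)$. Then

$$\mathbb E\,\mathrm{KL}(\lambda\|\mu^\theta)=I(Y_N;\theta'\mid\theta,D)\le I(Y_N,\theta;\theta'\mid D)=I(Y_N;\theta'\mid D)\le T\epsilon.$$

The joint law is symmetric in $\theta$ and $\theta'$, so the same bound holds for $\mu^{\theta'}$. Lemma A.1 and the triangle inequality give

$$\mathbb E\,W(\mu^\theta,\mu^{\theta'})\le4\eta T\sqrt{\epsilon/2}.$$

This bounds the Bayes risk for every prior. The minimax theorem for finite games gives one randomized estimator with this risk on the whole family. By Lemma B.3, its risk on any $\eta$-rephrasable source is larger by at most $(N+1)\gamma T\le T/N$. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of the lower bound in Theorem 4.5

Put $m:=\lceil\log_d(2N)\rceil$ and $g:=\lfloor K/\ln d\rfloor-1$. Then $K/(3\ln d)\le g\le m\le2\log_dN$.

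Form $J:=\lfloor T/(m+g)\rfloor\ge T/(4m)$ blocks, and make any remaining tokens uniform. Block $j$ consists of a uniform address in $\mathcal D^m$, followed by its image under a function $f_j:\mathcal D^m\to\mathcal D^g$.

Set $c_t(y,y'):=(g+1)\ln d$ if the sequences agree outside position $t$ and the $g$ output positions of its block, if any. Set $c_t:=\infty$ otherwise. These are patch codes, and sharing all other uniform tokens shows that each source is $K$-patchable.

Choose the $f_j$ independently and uniformly. In each block, the test address is absent from the training data with probability at least $1-N/d^m\ge1/2$. Its output is then uniform given the data, the test addresses and the other blocks. By (F4), the average error per token is at least

$$\frac{Jg\ln d}{2T}\ge\frac{K\ln d}{48\ln N}.\qquad\square$$

### D.2 Random markers

To obtain time-homogeneous chains, we replace fixed blocks by random markers. Each token includes a marker $\xi_t\sim\mathrm{Bernoulli}(1/(m+1))$ and a uniform symbol $\omega_t\in\mathbb F_q$, all independent.

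Call time $s$ *active* if $\xi_s=1$ and $\xi_{s-m}=\dots=\xi_{s-1}=0$. Its *address* is $\omega_{s-m:s-1}$. The definitions give:

**(M1)** Each time is active with probability at least $1/(e(m+1))$.

**(M2)** Active times are more than $m$ apart. Given the markers, their addresses are independent and uniform.

**(M3)** Edit the token at time $0$, and share $(\xi_t,\omega_t)_{t\ge1}$ between the two copies. Active times outside $[0,m]$ and their addresses are unchanged. Each copy has at most one active time in $[0,m]$, which is either $0$ or the first marker time $s_1\ge1$.

Both constructions below use a uniformly random table $f$ indexed by addresses. We predict the test token $x_0$. Let $\mathcal G$ contain the training data, the predictor's test context, all $(\xi,\omega)$ variables of the training runs, and those of the test run at negative times. By (F4), the error averaged over $f$ is at least $I(f;x_0\mid\mathcal G)$.

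### D.3 Proof of Theorem 4.3

Let $q$ be the largest power of two with $2q^2\le d$, so that $d\le q^5$. Tokens are triples $(\xi_t,\omega_t,y_t)\in\{0,1\}\times\mathbb F_q^2$. Any surplus tokens are never emitted and are read as a fixed triple. Set

$$m:=\lceil\log_q(4NT)\rceil,\qquad g:=\lfloor(\eta-3)/2\rfloor.$$

Then $m_0\le m\le6m_0\le k/2$ and $\eta/7\le g\le m$. Let $r\ge1$ be maximal with $(q^r-1)/(q-1)\le m/g$. Maximality gives $q^{r+1}>m/g$, so

$$3r\ln q\ge\ln(qm/g)\ge\tfrac15\ln(dm_0/\eta).\tag{10}$$

**Blocks.** We store table entries as Hamming-code syndromes, as in matrix embedding (Westfeld, 2001). Let $V$ be the set of vectors in $\mathbb F_q^r$ whose last nonzero coordinate is $1$, and call the index of that coordinate the *level*. Order $V$ by decreasing level, with $e_i$ last within level $i$.

A block with target $\sigma\in\mathbb F_q^r$ emits $(y_v)_{v\in V}$ in this order. Symbols at nonbasis vectors are uniform, and

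$$y_{e_i}:=\sigma_i-\sum_{v\notin\{e_1,\dots,e_r\}}v_i\,y_v.$$

Only earlier symbols have nonzero coefficients in this sum. The block is uniform on the solutions of $\sum_vy_vv=\sigma$. It has two properties.

First, it is within distance $1$ in $W$ of a uniform word. Indeed, draw a uniform vector in $\mathbb F_q^r$, write it as $\alpha v$ with $v\in V$, and add $\alpha$ to $y_v$.

Second, after any prefix, a change of the latest symbol $y_v$ by $\alpha$ is absorbed by at most two later changes. If $v$ is a basis vector, no later rule uses $y_v$. Otherwise write $v=e_i+\beta v'$, where $i$ is the level of $v$ and $v'\in V$ has lower level. Subtract $\alpha$ from $y_{e_i}$ and $\alpha\beta$ from $y_{v'}$. This is a bijection between the solution sets of the remaining equations, so it couples the two continuations.

**The chain.** The table $f$ assigns $g$ targets to each address. After an active time, the next $g|V|\le m$ symbols $y_t$ form the corresponding $g$ blocks. All other $y_t$ are uniform. The order is at most $2m\le k$.

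Consider an edit at time $0$, coupled as in (M3). In each copy, replacing the blocks of its active time in $[0,m]$ by uniform symbols costs at most $g$. The resulting laws differ only in a block already in progress at time $0$, which costs at most $2$. Including the edited token, the total is at most $2g+3\le\eta$.

**The risk.** By (M1) and (M2), time $0$ is a basis position of some block with probability at least $gr/(e(m+1))$. At most $NT+2k\le2NT$ other active times have blocks that meet the training data or the test context. Given the markers, the current address differs from all their addresses with probability at least $1-2NT/q^m\ge1/2$.

On this $\mathcal G$-measurable event, the relevant target coordinate has influenced no observed symbol. So $y_0$ is uniform given $\mathcal G$ and determined given $(f,\mathcal G)$. Hence

$$I(f;x_0\mid\mathcal G)\ge\frac{gr\ln q}{2e(m+1)},$$

and (10) completes the proof. □

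### D.4 Proof of Theorem 4.4

Take $q=2$ and $m=\lfloor k/2\rfloor$. Tokens are $(\xi_t,\omega_t,z_t,z'_t,y_t)\in\{0,1\}^5$, where $z_t,z'_t$ are independent fair bits. For $f:\mathbb F_2^m\to\mathbb F_2$, let $h_s$ be the value of $f$ at the address of $s$ if $s$ is active, and $0$ otherwise. Working in $\mathbb F_2$, set

$$\zeta_s:=z'_s+h_s,\qquad y_t:=\sum_{j=1}^kz_{t-j}+\sum_{j=1}^m\zeta_{t-j}.$$

Since $2m\le k$, this is a chain of order $k$.

**Rephrasability.** Edit time $0$ and couple as in (M3). Given the markers and address symbols, $(z_t,\zeta_t)_{t\ge1}$ are independent fair bits in each copy. Couple them to agree for $t\ge2$. At time $1$, couple them so that both $z_0+z_1$ and $\zeta_0+\zeta_1$ agree between the copies.

Then $y_t$ can differ only when one of its sums contains exactly one of the times $0$ and $1$. This requires $t\in\{1,m+1,k+1\}$. For $t\ge2$, the bit $z'_t$ can differ only at $s_1$. All differences therefore lie in $\{0,1,s_1,m+1,k+1\}$, and the chain is $5$-rephrasable.

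**The risk.** The test context occupies times $-k,\dots,-1$. Fix $f$, all test variables $\xi,\omega,z'$, and $z_{-k:-1}$. The map

$$z_{-2k:-k-1}\longmapsto y_{-k:-1}$$

is a triangular bijection, because $y_t$ involves $z_{t-k}$ and no earlier $z$. The observed test bits $y_{-k:-1}$ are therefore uniform whatever $f$ is. Thus the test part of $\mathcal G$ is independent of $f$ and the training runs.

By (M1) and (M2), the interval $[-m,-1]$ contains an active time with probability at least $m/(e(m+1))\ge1/(2e)$, and that time is unique. Each training token involves at most one entry of $f$. So the test address is new with conditional probability at least $1-NT/2^m\ge1/2$.

On this event, $y_0$ is uniform given $\mathcal G$ and determined given $(f,\mathcal G)$. Hence $I(f;x_0\mid\mathcal G)\ge(\ln2)/(4e)$. □
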